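# Static Designs Attain the Exact Approximation Threshold for Personalized Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Jiang, Namkoong and Wang formulate batched adaptive experimentation as a mathematical program over Gaussian posteriors, and call for general solvers that reliably improve on static randomization. We determine what a polynomial-time solver can guarantee when the experiment is used to learn a personalized treatment rule. With $K$ arms and a centered prior, a static design computed from one semidefinite program earns at least the fraction
$$\rho_K=\frac{\sqrt K}{K-1}\,\mathbb E\max_{a\le K}Z_a,\qquad Z_a\overset{iid}{\sim}N(0,1),$$
of the welfare gain of the best adaptive policy. This holds in any dimension and for any horizon, with non-stationary contexts and convex constraints. Guaranteeing any larger constant is NP-hard. With two arms, adaptivity can raise the gain by a factor of up to $\sqrt{\pi/2}$, yet it is NP-hard to beat the uniform A/B test even when nearly this whole improvement is available. Without personalization, the same program has a polynomial-time approximation scheme for every fixed $K$.

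## 1 Introduction

Che, Jiang, Namkoong and Wang [6], extending [7], propose that an experimenter should state an objective and constraints and leave the design to a solver. Their *batch limit dynamic program* (BLDP) covers contexts, non-stationarity and budgets. Their heuristic, *residual horizon optimization* (RHO), repeatedly optimizes a static plan. They prove that RHO is no worse than the best static design, provided its non-convex planning problem is solved exactly. Three questions remain:

- **Optimality.** How far can static designs, and hence RHO, fall below the best adaptive policy?
- **Computation.** What can a solver guarantee in polynomial time?
- **Improvement.** Can a solver beat the A/B test whenever some policy beats it substantially?

We answer these questions for post-experiment objectives. We measure a policy by its welfare gain, which is the amount of Bayesian regret that the experiment removes.

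**A static design with a guarantee (Section 3).** One semidefinite program (SDP) bounds the value of every adaptive policy. Running its solution as a static design recovers a fraction $\rho$ of that bound, where $\rho$ depends only on the decision made for each context. For a choice among $K$ arms, a sharp comparison inequality for Gaussian maxima gives $\rho=\rho_K$.

| $K$ | 2 | 3 | 5 | 10 | $K\to\infty$ |
|---|---|---|---|---|---|
| $\rho_K$ | 0.798 | 0.733 | 0.650 | 0.541 | $\sim\sqrt{2\log K/K}$ |

**Matching limits on every solver (Section 4).** For every objective in our class, including top-$k$ selection, it is NP-hard to improve on $\rho$. For two arms we identify the threshold at each horizon and show that the uniform A/B test is approximation resistant. Thus no efficient solver can improve on the A/B test by a fixed margin on all instances where such an improvement exists.

**Tractability without personalization (Section 5).** When one arm is deployed to everyone, $O(\varepsilon^{-2})$ planning steps suffice to come within a factor $1-\varepsilon$ of optimal, independently of the dimension, horizon and constraints. Such a policy can be computed in polynomial time.

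Section 6 discusses earlier work. All proofs are in the appendices.

## 2 Batched Experiments with Personalized Deployment

The unknown parameter has prior $\theta\sim N(0,\Sigma_0)$ on $\mathbb R^d$, with $\Sigma_0\succ0$. In epoch $t=0,\dots,T-1$, an allocation $p_t$ yields an information matrix $\Gamma_t(p_t)\succeq0$ that is linear in $p_t$. In the notation of [6], $\Gamma_t=n_tH_tI_t^\dagger H_t$, which is linear for maximum likelihood and for homoskedastic least squares. The maps $\Gamma_t$ may vary with $t$ and may take singular values.

The plan $p=(p_0,\dots,p_{T-1})$ must lie in a nonempty compact set $\mathcal P$ given by linear matrix inequalities. This includes arm-cost budgets and coverage constraints. A *policy* chooses each $p_t$ from past data and private randomness, with $p\in\mathcal P$ almost surely. A *static design* is a fixed $p\in\mathcal P$. The posterior evolves from $\beta_0=0$ by
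$$\Sigma_t(p)=\Big(\Sigma_0^{-1}+\sum_{s<t}\Gamma_s(p_s)\Big)^{-1},\qquad \beta_{t+1}-\beta_t\mid\text{past},p_t\ \sim\ N(0,\Sigma_t-\Sigma_{t+1}).\tag{1}$$

After the experiment, a decision is made for each context $x$ in a finite list with population weights $\mu_x$. Each context has a matrix $L_x\in\mathbb R^{k\times d}$, and decision $a\in[K]$ earns $\langle c_a,L_x\theta\rangle$. Here $c_1,\dots,c_K$ are distinct rational vectors and $K\ge2$. With $\psi(z)=\max_a\langle c_a,z\rangle$, define
$$F(\beta)=\sum_x\mu_x\,\psi(L_x\beta),\qquad \mathrm{Val}(\pi)=\mathbb E\,F(\beta_T),\qquad \mathrm{OPT}_T=\sup_\pi\mathrm{Val}(\pi).$$
The Bayesian policy regret of [6] is, per deployed unit, $\mathbb EF(\theta)-\mathrm{Val}(\pi)$.

**Example 1 (Choosing an arm).** Take $\psi(z)=\max_az_a$, and let the rows of $L_x$ be the features $\phi(x,a)$. Two arms are equivalent to $k=1$ and $\psi(z)=|z|$.

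**Example 2 (Choosing several arms).** Let the $c_a$ be the indicator vectors of all subsets of a given size.

We regard $\psi$ as fixed and everything else as input. As usual, we ignore the numerical error of SDP solvers. Adding a linear function to $\psi$ changes no value, and directions orthogonal to all $c_a-c_b$ are irrelevant. In proofs about general $\psi$ we may therefore assume $c|z|\le\psi(z)\le C|z|$, where $|\cdot|$ is the Euclidean norm and $c>0$.

## 3 Optimization Algorithm

Our relaxation has as variables a plan $p\in\mathcal P$, a symmetric matrix $S\preceq\Sigma_0$, and, for each context, a probability vector $w_x\in\mathbb R^K$ and a matrix $Z_x=(z_{x,1},\dots,z_{x,K})$ whose columns sum to zero:
$$\mathrm{SDP}=\max\ \sum_x\mu_x\sum_a\langle c_a,z_{x,a}\rangle\quad\text{subject to}$$
$$\begin{pmatrix}S&I\\I&\Sigma_0^{-1}+\sum_t\Gamma_t(p_t)\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\operatorname{diag}(w_x)&Z_x^\top\\Z_x&L_x(\Sigma_0-S)L_x^\top\end{pmatrix}\succeq0.\tag{2}$$
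The algorithm runs the optimal plan $p^\star$ as a static design.

For a centered square-integrable random vector $M$, let $G_M$ be a centered Gaussian vector with the same covariance. Define
$$\rho(\psi)=\inf\left\{\frac{\mathbb E\psi(G_M)}{\mathbb E\psi(M)}:\ \mathbb E\psi(M)>0\right\}.$$

**Theorem 1 (Static guarantee).** *On every instance,*
$$\mathrm{Val}(p^\star)\ \ge\ \rho(\psi)\,\mathrm{SDP}\ \ge\ \rho(\psi)\,\mathrm{OPT}_T.$$

Averaging an adaptive plan preserves or increases the covariance of the posterior mean. Adaptivity can therefore help only by making that mean non-Gaussian, and $\rho(\psi)$ measures how much this can matter. The SDP value also bounds the suboptimality of any heuristic on the instance at hand.

**Theorem 2 (The constant for $K$ arms).** *Every centered square-integrable $M\in\mathbb R^K$ satisfies*
$$\mathbb E\max_a(G_M)_a\ \ge\ \rho_K\,\mathbb E\max_aM_a.$$
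*Equality holds when $M$ is uniform on $\{e_a-\mathbf 1/K:a\in[K]\}$. Hence $\rho(\max)=\rho_K$.*

By the policy improvement theorem of [6], exactly solved RHO also earns at least $\rho(\psi)\,\mathrm{OPT}_T$.

## 4 Limits of Efficient Solvers

Our hard instances are stationary. They have prior $N(0,I)$ and a single budget constraint $\sum_t\operatorname{tr}\Gamma_t\le B$. They come in two kinds:

- In a *ball instance*, each $\Gamma_t$ is any positive semidefinite matrix. This corresponds to choosing feature vectors from the unit ball.
- In a *coordinate instance*, each $\Gamma_t$ is diagonal. The experimenter only divides the budget among $d$ independent coefficients.

The design $\mathrm{Unif}$ divides the budget equally among the coefficients. We write $\mathrm{OPT}_\infty=\sup_T\mathrm{OPT}_T$ at the same budget.

**Theorem 3 (The threshold is exact).** *For every $\psi$ and $\varepsilon>0$ there is a horizon $T$ such that, given a ball instance and $\tau>0$, it is NP-hard to distinguish*
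$$\mathrm{OPT}_T\ge(1-\varepsilon)\tau\qquad\text{from}\qquad\mathrm{OPT}_\infty\le(\rho(\psi)+\varepsilon)\tau.$$
*On coordinate instances, the same holds with the first case replaced by $\mathrm{OPT}_1\ge(1-\varepsilon)\tau/\sqrt{2\pi}$.*

The second statement shows that the order $\sqrt{\log K/K}$ is optimal on coordinate instances too.

For two arms we can say more. Call a martingale starting at zero *conditionally Gaussian* if each increment is centered Gaussian given the past. Set
$$\kappa_T=\sqrt{\pi/2}\ \sup\frac{\mathbb E|M_T|}{(\mathbb EM_T^2)^{1/2}},$$
where the supremum is over real, square-integrable, conditionally Gaussian martingales with $T$ steps.

**Theorem 4 (Two arms, every horizon).** *Let $\psi(z)=|z|$.*

1. *We have $1=\kappa_1<\kappa_2$ and $\kappa_T\uparrow\sqrt{\pi/2}$.*
2. *The best static design solves a convex program and has value at least $\mathrm{OPT}_T/\kappa_T$. The constant $\kappa_T$ is sharp.*
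3. *For every $T\ge2$ and $\varepsilon>0$, it is NP-hard on coordinate instances to distinguish*
$$\mathrm{OPT}_T\ge(\kappa_T-\varepsilon)\,\mathrm{Val}(\mathrm{Unif})\qquad\text{from}\qquad\mathrm{OPT}_\infty\le(1+\varepsilon)\,\mathrm{Val}(\mathrm{Unif}).$$

An *efficient solver* is a randomized algorithm that implements a feasible policy, computing each allocation in polynomial time from the instance and the observations.

**Corollary 1.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\varepsilon>0$. No efficient solver earns $(\rho(\psi)+\varepsilon)\mathrm{OPT}_T$ on all instances. Moreover, for every $T\ge2$, every efficient solver earns at most $(1+\varepsilon)\mathrm{Val}(\mathrm{Unif})$ on some two-arm instance with $\mathrm{OPT}_T\ge(\kappa_T-\varepsilon)\mathrm{Val}(\mathrm{Unif})$.*

## 5 Experiments without Personalization

Suppose that $F(\beta)=\psi(L\beta)$, so that one decision serves the whole population. This is the simple regret objective of [6]. The experiment may still involve arbitrarily many covariates, time effects and constraints.

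An *$R$-block policy* groups the epochs into at most $R$ consecutive blocks, and fixes the length and allocations of each block before that block starts.

**Theorem 5 (Approximation scheme).** *There is a constant $C$, depending only on $\psi$, such that for every $R$ and every instance with $F(\beta)=\psi(L\beta)$, some $R$-block policy has value at least $(1-C/\sqrt R)\,\mathrm{OPT}_T$. For fixed $\psi$ and $R$, such a policy can be found by solving polynomially many SDPs of polynomial size.*

Thus, for a fixed number of arms, the barrier in Section 4 comes from personalization.

## 6 Discussion

Bounding an adaptive policy through its average behavior is a standard way to study adaptivity gaps [8]. Guha and Munagala [11] use linear programs of this kind to obtain constant-factor policies for experiments with independent arms. Paes Leme et al. [17] study a static variance allocation problem, with an approximation scheme for one Gaussian maximum and a logarithmic approximation for sums of maxima. Azriel, Rinott and Posch [3] and Higbee [13] derive asymptotically justified designs for choosing treatment rules. To our knowledge, no exact approximation threshold was known for the BLDP.

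The second constraint in (2) is the usual moment bound for a maximum of linear functions [4]. The experiment's own noise plays the role of Gaussian rounding, and $\rho_2$ is the constant of the little Grothendieck problem [16, 5]. Matching a rounding ratio with a hardness result follows the pattern of [18, 14], and the idea of approximation resistance goes back to Håstad [12]. Theorem 2 is a lower bound on a Gaussian maximum, in contrast to the simplex upper bounds of [15].

Our reductions use the subspace construction of Briët, Regev and Saket [5], Feige's multi-prover construction [10], and a separation of scales as in unique coverage [9]. The rule for ending a block in Theorem 5 resembles rare switching in linear bandits [1].

The results have limits. They assume a centered prior and concern post-experiment welfare gain. They do not give ratios for the remaining regret or cover in-experiment regret. The hard instances have weak signals, and they do not preclude improvements on typical instances. For $K\ge3$ the exact threshold uses ball instances, and on coordinate instances we determine it only within a factor $\sqrt{2\pi}$. Finally, the running time in Theorem 5 grows very quickly with $R$.

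## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
2. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
3. D. Azriel, Y. Rinott, M. Posch. Optimal designs for the development of personalized treatment rules. arXiv:2102.07093.
4. D. Bertsimas, X. V. Doan, K. Natarajan, C.-P. Teo. Models for minimax stochastic linear optimization problems with risk aversion. *Math. Oper. Res.*, 2010.
5. J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413.
6. E. Che, D. Jiang, H. Namkoong, J. Wang. Optimization-driven adaptive experimentation. arXiv:2408.04570.
7. E. Che, H. Namkoong. Adaptive experimentation at scale: a computational framework for flexible batches. arXiv:2303.11582.
8. B. Dean, M. Goemans, J. Vondrák. Approximating the stochastic knapsack problem: the benefit of adaptivity. *Math. Oper. Res.*, 2008.
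9. E. Demaine, U. Feige, M. Hajiaghayi, M. Salavatipour. Combination can be hard: approximability of the unique coverage problem. *SIAM J. Comput.*, 2008.
10. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
11. S. Guha, K. Munagala. Sequential design of experiments via linear programming. arXiv:0805.2630.
12. J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
13. S. Higbee. Experimental design for policy choice. arXiv:2609.10971.
14. S. Khot, A. Naor. Sharp kernel clustering algorithms and their associated Grothendieck inequalities. *Random Struct. Algorithms*, 2013.
15. A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
16. Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.
17. R. Paes Leme, C. Stein, Y. Teng, P. Worah. Allocating variance to maximize expectation. arXiv:2502.18463.
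18. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
19. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
20. M. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 1953.

## A Derivations for the static guarantee

### A.1 Proof of Theorem 1

Fix a policy, and let $A_x$ be its final decision for context $x$. Take the plan $\mathbb Ep\in\mathcal P$ and set
$$S=\mathbb E\Sigma_T,\qquad w_{x,a}=\mathbb P(A_x=a),\qquad z_{x,a}=\mathbb E[L_x\beta_T\mathbf 1\{A_x=a\}].$$
The first constraint in (2) holds for $(p,\Sigma_T)$ on every path, so it holds in expectation. By (1), $\mathbb E\beta_T=0$ and $\mathbb E\beta_T\beta_T^\top=\Sigma_0-S$. The second matrix in (2) is therefore the second-moment matrix of $((\mathbf 1\{A_x=a\})_a,L_x\beta_T)$. This solution is feasible and its objective is the value of the policy, so $\mathrm{SDP}\ge\mathrm{OPT}_T$.

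Now take an optimal solution. Let $M_x$ equal $z_{x,a}/w_{x,a}$ with probability $w_{x,a}$, noting that $w_{x,a}=0$ forces $z_{x,a}=0$. Then $M_x$ is centered and $\mathbb E\psi(M_x)\ge\sum_a\langle c_a,z_{x,a}\rangle$. Schur complements give
$$\operatorname{Cov}(M_x)\preceq L_x(\Sigma_0-S)L_x^\top\preceq L_x(\Sigma_0-\Sigma_T(p^\star))L_x^\top.$$
Under $p^\star$, the vector $L_x\beta_T$ is centered Gaussian with the covariance on the right. By convexity, $\mathbb E\psi(L_x\beta_T)\ge\mathbb E\psi(G_{M_x})\ge\rho(\psi)\,\mathbb E\psi(M_x)$. Averaging over $x$ completes the proof. ∎

### A.2 Proof of Theorem 2

Let $\varphi,\Phi$ be the standard normal density and distribution function. For $t>0$ put
$$z(t)=\Phi^{-1}(e^{-t}),\qquad r(t)=\frac{\varphi(z(t))}{\Phi(z(t))},\qquad h(q)=\mathbb E\,r(qE),\quad E\sim\mathrm{Exp}(1).$$
Then $r(0+)=0$, $z'=-1/r$ and $r'=z+r>0$. So $h$ increases continuously from $0$ to $\infty$. We prove the following in Section A.3.

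**Lemma 1.** *The function $h^2$ is convex on $[0,\infty)$.*

**An exponential race.** Fix a probability vector $q$. Let $E_1,\dots,E_K$ be independent $\mathrm{Exp}(1)$ variables, and put $Z_a=z(E_a)$ and $A=\arg\min_aE_a/q_a$. Then $Z\sim N(0,I_K)$. Given $A=b$, the variable $E_b$ has the law of $q_bE$. Integration by parts gives $q_b\,\mathbb Er'(q_bE)=h(q_b)$. Since $z=r'-r$,
$$\mathbb E[Z_b\mathbf 1\{A=b\}]=(1-q_b)h(q_b).$$
By memorylessness, the law of $E_b$ given $A=a$ is the same for all $a\ne b$. Together with $\mathbb EZ_b=0$, this yields
$$\mathbb E[Z_b\mathbf 1\{A=a\}]=(\mathbf 1\{a=b\}-q_a)\,h(q_b).\tag{3}$$
For uniform $q$ we have $Z_A=\max_aZ_a$, so (3) gives $h(1/K)=\rho_K/\sqrt K$.

**Choice of rates.** Let $A^*$ be a maximizing index of $M$. Put $w_a=\mathbb P(A^*=a)$ and $I_a=\mathbf 1\{A^*=a\}-w_a$. By Lemma 1, the inverse function of $h^2$ is concave, so
$$\sum_b(h^2)^{-1}(\rho_K^2w_b)\le K\,(h^2)^{-1}(\rho_K^2/K)=1.$$
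Hence some probability vector $q$ satisfies $h(q_b)^2\ge\rho_K^2w_b$ for all $b$. Use this $q$ in the race, and set $f_a=\mathbb E[Z\mathbf 1\{A=a\}]\in\mathbb R^K$. By (3), for every $y\in\mathbb R^K$,
$$\Big|\sum_ay_af_a\Big|^2=\sum_bh(q_b)^2\big(y_b-\langle q,y\rangle\big)^2\ge\rho_K^2\operatorname{Var}(y_{A^*})=\rho_K^2\Big\|\sum_ay_aI_a\Big\|_{L^2}^2.$$

**Comparison.** It follows that there is a linear contraction $J:\mathbb R^K\to L^2$ with $Jf_a=\rho_KI_a$. The Gaussian vector $G'_a=\langle J^*M_a,Z\rangle$ has covariance at most $\operatorname{Cov}(M)$. Therefore
$$\mathbb E\max_a(G_M)_a\ge\mathbb E\max_aG'_a\ge\mathbb EG'_A=\sum_a\langle J^*M_a,f_a\rangle=\rho_K\sum_a\mathbb E[M_aI_a]=\rho_K\,\mathbb E\max_aM_a.$$

For sharpness, let $M$ be uniform on $\{\sqrt K(e_a-\mathbf 1/K)\}$. Then $\max_aM_a=(K-1)/\sqrt K$. The vector $G_M$ has the law of $Z$ minus its coordinate average, so its expected maximum is $\mathbb E\max_aZ_a$. ∎

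### A.3 Proof of Lemma 1

Put $v=1-rr'$, so that $r''=-v/r$ and $v'=v-r'^2$. The normal hazard function is convex with derivative in $(0,1)$ [20], and this derivative at $-z(t)$ equals $1-v(t)$. Hence $0<v<1$, $v$ is nonincreasing, and $v\le r'^2$. Define
$$y=r^2,\qquad s=2t-y,\qquad u=\frac y{2t},\qquad U=4t-y-4t(t+1)v.$$
Then $y'=2(1-v)$, so $y$ is convex, and $s'=2v$, so $s>0$. We claim that $U>0$ everywhere.

**Large $t$.** With $x=-z(t)\to\infty$, the Mills ratio expansion gives $r=x+x^{-1}-2x^{-3}+10x^{-5}+O(x^{-7})$ and $t=x^2/2+O(\log x)$. Thus $1/v=y+4+o(1)$ and $s=O(\log t)$. Consequently,
$$U/v=(2t+s)(2t-s+4+o(1))-4t(t+1)=4t+o(t)>0.$$
It therefore suffices to show that $U'<0$ at every zero of $U$.

**At a zero of $U$.** Substituting $v'=v-(1-v)^2/y$ and $4t(t+1)v=4t-y$ gives
$$\frac{t+1}{t}\,U'=\frac{s^2}{y}-\Big(8-6u-\frac{3u}{2t}\Big).$$
Here $1-v=(2t+u)/(2t+2)$, while convexity of $y$ gives $1-v\ge u$. Together these imply $u/(2t)\le1-u$, so the parenthesis is at least $2+3(1-u)$. With $\sigma=s/r$, it remains to prove
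$$\sigma^2<2+\frac{3\sigma}{r+\sigma}.\tag{4}$$

Let $\omega=(\sqrt{r^2+4}-r)/2\in(0,1)$, the positive solution of $\omega(\omega+r)=1$. Since $(v/r')(v/r'+r)=v/r'^2\le1$, we have $ds/dr=2v/r'\le2\omega$ everywhere. As a function of $r$, $\omega$ is convex and equals $1$ at $0$. The trapezoid bound then gives $\sigma\le1+\omega$. If $\sigma\le1$, (4) is immediate. Otherwise,
$$\sigma^2-2\le2\omega<\frac{3\omega}{1+\omega-\omega^2}=\frac3{r+1}\le\frac{3\sigma}{r+\sigma}.$$
This proves the claim.

**Conclusion.** We have $t^2r''+tr'-r/4=U/(4r)>0$. By concavity of $r$, each term on the left is $O(1+t^2)$, so we may differentiate $h$ under the expectation. This gives $q^2h''+qh'-h/4\ge0$, and hence
$$\tfrac12q^2(h^2)''=(qh')^2+q^2hh''\ge(qh'-h/2)^2\ge0.\qquad∎$$

## B Derivations for the hardness results

### B.1 Preliminaries

Throughout, $\delta$ is a small constant with $1/\delta$ an integer, and the budget is $B=\delta$. For any policy and horizon,
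$$\mathbb E|\beta_T|^2=\mathbb E\operatorname{tr}(I-\Sigma_T)\le B.\tag{5}$$

**Lemma 2.** *Every centered square-integrable law on $\mathbb R^m$ is the law of an $L^2$-limit of terminal values of conditionally Gaussian martingales with finitely many steps.*

*Proof.* Realize the law as a measurable function of a Brownian motion $W$ on $[0,1]$. By martingale representation, this variable equals $\int_0^1H\,dW$. Approximate $H$ by simple predictable processes and use the Itô isometry. ∎

**Lemma 3.** *Let $s$ be the terminal value of a $T$-step conditionally Gaussian martingale in $\mathbb R^m$, with $\mathbb E|s|^2\le1$. Let $f\ge0$ be Lipschitz and positively homogeneous. For all sufficiently large $N$ and any orthonormal vectors $(u_{c,j})_{c\le N,j\le m}$, some $T$-epoch policy on a ball instance has $\beta_T=\sum_{c,j}y^c_ju_{c,j}$ with*
$$\mathbb E\,\frac1N\sum_cf(y^c)\ge(1-2\delta)\sqrt{B/N}\ \mathbb Ef(s).$$
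*If $m=1$ and the $u_{c,1}$ are coordinate vectors, the policy is feasible on a coordinate instance.*

*Proof.* We steer the posterior mean along $N$ independent copies of the martingale, scaled by $\alpha=\sqrt{B/N}/(1+\delta)$. Each step's covariance is drawn from its conditional law given that copy's earlier covariances and increments. We halt before any step that would make the total trace of the unscaled conditional covariances exceed $(1+\delta)N$.

The cumulative scaled covariance $Q$ then has trace at most $\delta/(1+\delta)$. By (1), it is produced by cumulative information $(I-Q)^{-1}-I$. This matrix is increasing in $Q$, has trace at most $\delta=B$, and is diagonal when $Q$ is. So the policy is feasible.

By the law of large numbers, the probability of halting tends to zero as $N\to\infty$. By Cauchy–Schwarz, the left side of the claim is at least $\alpha(\mathbb Ef(s)-o(1))$. ∎

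**Lemma 4.** *If $X_i\in\mathbb R^k$ are independent and centered, with sum $X$, then*
$$|\mathbb E\psi(X)-\mathbb E\psi(G_X)|\le C\Big(\sum_i\mathbb E|X_i|^3\Big)^{1/3}.$$

*Proof.* Convolving $\psi$ with $N(0,\lambda^2I)$ changes it by at most $C\lambda$ and makes its third derivatives at most $C/\lambda^2$. Lindeberg's replacement argument bounds the difference by $C\lambda+C\lambda^{-2}\sum_i\mathbb E|X_i|^3$. Optimize over $\lambda$. ∎

We use two known hardness results. Expectations over vertices are uniform, and for $y\in(\mathbb R^n)^V$ we write $\|y\|^2=\mathbb E_v|y_v|^2$.

**Fact 1** ([5, Section 3], real case, applied to the identity map $\ell_2^n\to\ell_\infty^n$). *For every $\eta>0$ there is $n$ such that, given a rational subspace $\mathcal H\subseteq(\mathbb R^n)^V$, it is NP-hard to distinguish:*

- *YES: some $y\in\mathcal H$ has every $y_v$ equal to a standard basis vector.*
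- *NO: every $y\in\mathcal H$ satisfies $\mathbb E_v\|y_v\|_\infty\le\eta\|y\|$.*

**Fact 2** (Label Cover [2, 19, 10]). *For every $\eta>0$ there are $n,n'$ with the following property. Given a biregular bipartite graph on $V\cup W$ with maps $\pi_{vw}:[n]\to[n']$ on its edges, it is NP-hard to distinguish:*

- *YES: some labeling $\ell$ satisfies $\pi_{vw}(\ell(v))=\ell(w)$ on every edge.*
- *NO: every labeling satisfies at most a fraction $\eta$ of the edges.*

Replacing each $v$ by many identical copies preserves both cases of Fact 2. We may therefore assume that $|V|$ and the degree of each $w$ exceed any given constant.

For $y\in(\mathbb R^n)^V$, put
$$a_{w,b}=\mathbb E_{v\sim w}\sum_{i:\pi_{vw}(i)=b}y_{v,i}^2,\qquad\sigma_w^2=\sum_ba_{w,b},$$
so that $\mathbb E_w\sigma_w^2=\|y\|^2$. In the NO case,
$$\max_v|y_v|\le\Lambda\quad\Longrightarrow\quad\mathbb E_w\sum_ba_{w,b}^2\le\Lambda^4\eta.\tag{6}$$
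To see this, independently give $v$ label $i$ with probability at least $y_{v,i}^2/\Lambda^2$, and $w$ label $b$ with probability at least $a_{w,b}/\Lambda^2$. The expected satisfied fraction is at least $\Lambda^{-4}\mathbb E_w\sum_ba_{w,b}^2$.

Below we describe each population by sampling a context. All auxiliary parameters are constants, so the population can be listed in polynomial time.

### B.2 Proof of Theorem 3

Both $\mathbb E\psi(M)$ and $\mathbb E\psi(G_M)$ are continuous under $L^2$ convergence. We can thus choose a centered random vector $\xi$, with finitely many rational values and rational probabilities, such that
$$\mathbb E\psi(\xi)=1,\qquad g:=\mathbb E\psi(G_\xi)\le\rho(\psi)+\varepsilon/2.$$
Constants $C$ below depend only on $\psi$ and the law of $\xi$.

**Ball instances.** Start from Fact 1. Index $\theta$ by $(c,j,v,i)\in[N]\times[m]\times V\times[n]$, and let $P$ be the orthogonal projection onto $\mathcal H^{N\times m}$. A context consists of a uniform pair $(c,v)$ and independent copies $\xi_{j,i}$ of $\xi$. Set
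$$L_x\theta=\sum_{j,i}(P\theta)_{c,j,v,i}\,\xi_{j,i},\qquad\tau^2=\frac B{N|V|}.$$

*YES case.* Let $u_{c,j}$ be the vector from Fact 1, placed in copy $(c,j)$ and divided by $\sqrt{|V|}$. With $f(s)=\mathbb E\psi(\sum_js_j\xi_j)$ for independent copies $\xi_j$,
$$F\Big(\sum_{c,j}y^c_ju_{c,j}\Big)=\frac1{N\sqrt{|V|}}\sum_cf(y^c).$$
The uniform law on $\{e_j-\mathbf 1/m\}_{j\le m}$ is centered and has second moment below $1$. On its support, $f\ge1-C/\sqrt m$. Choose $m$ large, then $T$ by Lemma 2, and then $\delta$ and $N$ by Lemma 3. This gives $\mathrm{OPT}_T\ge(1-\varepsilon)\tau$.

*NO case.* For any $\beta$, put $y=P\beta$, with blocks $y_{c,v}\in\mathbb R^{mn}$. Let $b^2=\mathbb E_{c,v}|y_{c,v}|^2\le|\beta|^2/(N|V|)$. Applying Fact 1 to each copy and then Cauchy–Schwarz gives $\mathbb E_{c,v}\|y_{c,v}\|_\infty\le\eta\sqrt m\,b$. By Lemma 4 and Hölder's inequality,
$$F(\beta)\le\mathbb E_{c,v}\Big[g|y_{c,v}|+C\big(|y_{c,v}|^2\|y_{c,v}\|_\infty\big)^{1/3}\Big]\le\big(g+C(\eta\sqrt m)^{1/3}\big)b.$$
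Choose $\eta$ last and apply (5). Then $\mathrm{OPT}_\infty\le(\rho(\psi)+\varepsilon)\tau$.

**Coordinate instances.** Start from Fact 2, index $\theta$ by $V\times[n]$, and set $\tau^2=B/|V|$. To sample a context, draw $r$ uniformly from $\{\delta^{-4h}:h=1,\dots,\delta^{-2}\}$. Then draw a uniform $w$, independent neighbors $v_1,\dots,v_r$ of $w$, independent signs $\zeta_{j,i}$, and independent copies $\xi_b$ for $b\in[n']$. Set
$$L_xy=\sum_{j=1}^rX_j,\qquad X_j=r^{-1/2}\sum_i\zeta_{j,i}\,y_{v_j,i}\,\xi_{\pi_{v_jw}(i)}.$$

*YES case.* Spread the budget equally over the coordinates $(v,\ell(v))$. We may assume that the $v_j$ are distinct with probability at least $1-\delta$. On that event, $L_x\beta_1$ has the law of $\sqrt q\,Z\xi$, where $q=B/(|V|+B)$ and $Z$ is an independent standard normal. Since $\mathbb E\psi(Z\xi)\ge\mathbb EZ_+=1/\sqrt{2\pi}$, the claim follows for small $\delta$.

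*NO case.* Let $\|y\|=1$. For each $r$, split $y$ into three parts according to $|y_v|$, and use subadditivity of $\psi$.

- Blocks with $|y_v|>\sqrt r/\delta$ contribute at most $C\sqrt r\,\mathbb E_v[|y_v|;\,|y_v|>\sqrt r/\delta]\le C\delta$.
- The part $y^{(r)}$ with $\delta\sqrt r<|y_v|\le\sqrt r/\delta$ contributes at most $C\|y^{(r)}\|$. These ranges are disjoint for the $\delta^{-2}$ values of $r$, so the average contribution is at most $C\delta$.
- For the remaining part, define $a_{w,b}$ and $\sigma_w$ as above, and condition on $r$, $w$ and $(\xi_b)$. The $X_j$ are independent and centered. By Khintchine's inequality, $\sum_j\mathbb E|X_j|^3\le C\delta\sigma_w^2$. By Lemma 4, we may replace their sum by a Gaussian with covariance $S=\sum_ba_{w,b}\xi_b\xi_b^\top$, at an average cost of $C\delta^{1/3}$.

Over the choice of $(\xi_b)$, the matrix $S$ has mean $\bar S=\sigma_w^2\operatorname{Cov}(\xi)$, and $\mathbb E\|S-\bar S\|_{\mathrm F}^2\le C\sum_ba_{w,b}^2$. Since $\|S^{1/2}-\bar S^{1/2}\|_{\mathrm{op}}\le\|S-\bar S\|_{\mathrm{op}}^{1/2}$, the Gaussian contributes at most $g\sigma_w+C(\sum_ba_{w,b}^2)^{1/4}$. By (6),
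$$F(y)\le g+C\delta^{1/3}+C\sqrt{r_{\max}}\,\eta^{1/4}.$$
Choose $\delta$ and then $\eta$ small. Homogeneity and (5) give $\mathrm{OPT}_\infty\le(\rho(\psi)+\varepsilon)\tau$. ∎

### B.3 Proof of Theorem 4

Write $\gamma=\sqrt{2/\pi}$.

**Part 1.** Jensen's inequality gives $\kappa_1=1$ and $\gamma\kappa_T\le1$. The sequence is nondecreasing, and Lemma 2 applied to a random sign gives $\gamma\kappa_T\to1$. Optimizing the scale of the martingale shows that
$$1-(\gamma\kappa_T)^2=\inf\mathbb E(|M_T|-1)^2.$$
For $T=1$ the infimum is attained by $M_1\sim N(0,\gamma^2)$. When $|M_1|$ is sufficiently small, adding a second $N(0,\gamma^2)$ step lowers the conditional loss from nearly $1$ to nearly $1-\gamma^2$. Hence $\kappa_2>\kappa_1$.

**Part 2.** The function $Q_x(p)=L_x(\Sigma_0-\Sigma_T(p))L_x^\top$ is concave, by operator convexity of the inverse. So the static value $\gamma\sum_x\mu_x\sqrt{Q_x(p)}$ is concave. For any policy,
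$$\mathbb E|L_x\beta_T|\le\gamma\kappa_T\sqrt{\mathbb EQ_x(p)}\le\gamma\kappa_T\sqrt{Q_x(\mathbb Ep)}.$$
Averaging over $x$ gives the bound. Sharpness is shown below.

**Part 3.** Start from Fact 2, index $\theta$ by $V\times[n]$, and set $\tau^2=B/|V|$. Fix an integer $r$. A context consists of a uniform $w$, independent neighbors $v_1,\dots,v_r$, a uniformly random map $\chi:[n']\to[r]$, and independent signs $\zeta_{j,i}$. Set
$$L_xy=\sum_{j=1}^rX_j,\qquad X_j=\sum_i\zeta_{j,i}\,\mathbf 1\{\chi(\pi_{v_jw}(i))=j\}\,y_{v_j,i}.$$
Then $\mathbb E[X_j^2\mid v_j]=|y_{v_j}|^2/r$ and $\mathbb E_x(L_xy)^2=\|y\|^2$. By (5) and Jensen's inequality, every static design has value at most $\gamma\tau$.

*YES case.* If $y$ is supported on the coordinates $(v,\ell(v))$, only the term $j=\chi(\ell(w))$ survives. Hence $F(y)=\mathbb E_v|y_{v,\ell(v)}|$. Apply Lemma 3 with $m=1$, $N=|V|$, and a nearly optimal martingale in the definition of $\kappa_T$. This gives $\mathrm{OPT}_T\ge(1-3\delta)\kappa_T\gamma\tau$, which also proves sharpness in Part 2.

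*NO case.* Let $\|y\|=1$. Blocks with $|y_v|>\Lambda$ contribute at most $\sqrt r\,\mathbb E_v[|y_v|;\,|y_v|>\Lambda]\le\sqrt r/\Lambda$, so we delete them.

Given $(w,\chi)$, the $X_j$ are independent and symmetric, with variances $S_j=\sum_{b:\chi(b)=j}a_{w,b}$. These satisfy
$$\sum_jS_j=\sigma_w^2,\qquad\mathbb E_\chi\sum_jS_j^2\le D_w:=\sigma_w^4/r+\sum_ba_{w,b}^2.$$
Let $A_j=1-\mathbb E[\cos(\lambda X_j)\mid w,\chi]$, so that $0\le A_j\le\min(2,\lambda^2S_j/2)$. Since $|1-A_j|\le1$ and $|e^{-A_j}-(1-A_j)|\le A_j^2/2$, we have $\prod_j(1-A_j)\ge e^{-\sum_jA_j}-\frac12\sum_jA_j^2$. Thus
$$1-\mathbb E[\cos(\lambda L_xy)\mid w]\le1-e^{-\lambda^2\sigma_w^2/2}+\min(2,\lambda^4D_w/8).$$
Use the identity $|z|=\frac2\pi\int_0^\infty(1-\cos\lambda z)\lambda^{-2}d\lambda$, and split the error integral at $\lambda=D_w^{-1/4}$. This gives $\mathbb E[|L_xy|\mid w]\le\gamma\sigma_w+2D_w^{1/4}$. By (6), the original $y$ satisfies
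$$F(y)\le\gamma+2r^{-1/4}+\sqrt r/\Lambda+2\Lambda\eta^{1/4}.$$
Choose $r$, then $\Lambda$, then $\eta$. By (5), $\mathrm{OPT}_\infty\le(1+\delta)\gamma\tau$.

*The uniform design.* Before applying the construction, replace the original alphabets $[n_0],[n_0']$ by $[n_0]\times[D]$ and $[n_0']\times[D]$. Let each projection leave the second coordinate unchanged. Both cases of Fact 2 are preserved, and now $n=n_0D$.

Given $(w,v_1,\dots,v_r)$, the quantity $|L_x|^2$ is a sum of $D$ independent terms, each with mean $n_0$ and bounded by $rn_0$. For a large constant $D$, we therefore have $\mathbb E_x|L_x|\ge(1-\delta)\sqrt n$. Hence
$$\gamma\tau\ \ge\ \mathrm{Val}(\mathrm{Unif})=\gamma\sqrt{\frac B{n|V|+B}}\ \mathbb E_x|L_x|\ \ge\ (1-2\delta)\gamma\tau.$$
Taking $\delta$ small completes the proof. ∎

### B.4 Proof of Corollary 1

In each construction $F(\beta)\le C\tau|\beta|/\sqrt B$, so (5) gives $\mathbb EF(\beta_T)^2\le C\tau^2$ for every policy. We can run an efficient solver on simulated data in polynomial time, generating the Gaussian observations to polynomially many bits. By Chebyshev's inequality, a constant number of runs estimates its value to within any fixed multiple of $\tau$, with probability at least $2/3$. A solver violating either claim would then distinguish the two cases of Theorem 3 or Theorem 4, applied with a smaller $\varepsilon$. ∎

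## C Derivations for the approximation scheme

### C.1 A Gaussian reservoir

Write $M_t=L\beta_t$ and $Q_t(p)=L(\Sigma_0-\Sigma_t(p))L^\top$. By Schur complements, a constraint $X\preceq Q_t(p)$ is a linear matrix inequality in $(X,p)$. One SDP therefore computes $\max_{p\in\mathcal P}\operatorname{tr}Q_T(p)$. If this is zero, all policies have value zero. Otherwise rescale $L$ so that it equals $1$. The maximizing static design shows that $\mathrm{OPT}_T\ge c'>0$, where $c'$ depends only on $\psi$. It suffices to prove additive bounds.

Our policies maintain a vector $Y\in\mathbb R^k$, the *reservoir*, and a record $\mathcal G$ of simulated variables and chosen allocations. The record excludes the actual observations. The invariant is that $Y\mid\mathcal G\sim N(0,S)$ for a $\mathcal G$-measurable matrix $S$. Two operations preserve it.

- **Deposit.** Run a block of epochs $t,\dots,t'-1$ whose allocations are in the record, and add $M_{t'}-M_t$ to $Y$. By (1), this increment is $N(0,Q_{t'}-Q_t)$ given $(\mathcal G,Y)$. So $S$ increases by $Q_{t'}-Q_t$.
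- **Withdrawal.** Let $A$ be a $\mathcal G$-measurable $k\times k$ matrix with $AA^\top\preceq S$. Given $\mathcal G$, the vector $Y$ has the law of $AZ+Y'$ for independent $Z\sim N(0,I)$ and $Y'\sim N(0,S-AA^\top)$. Draw $(Z,Y')$ conditionally on this sum being $Y$. Add $Z$ to the record and replace $Y$ by $Y'$.

Each withdrawn $Z$ is standard normal and independent of the previous record. Adding fresh private randomness to the record also preserves the invariant.

### C.2 Proof of Theorem 5

**Step 1: few blocks suffice.** Under a given policy $\pi$, write $M_{t+1}-M_t=A_tZ_t$, where $A_t=(Q_{t+1}-Q_t)^{1/2}$ and $Z_t$ is a fresh standard normal vector. We reproduce the law of $(p_t,Z_t)_t$ by drawing each $p_t$ from its conditional law given $(p_s,Z_s)_{s<t}$, and obtaining $Z_t$ by a withdrawal.

Start with private noise $Y_0\sim N(0,I/R)$, and let $t_0$ be the number of epochs actually run so far. At simulated step $t$, draw $p_t$.

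- If $Q_{t+1}-Q_{t_0}\preceq I/R$, withdraw $A_tZ_t$.
- Otherwise, first run epochs $t_0,\dots,t$ as one block and deposit, and then withdraw $A_tZ_t$.

The withdrawal is always allowed, because just before it $S=I/R+Q_{t_0}-Q_t$. At the end, run the remaining epochs as a final block and deposit.

Every block except the final one increases $\operatorname{tr}Q$ by more than $1/R$, so there are at most $R$ blocks. The plan has the same law as under $\pi$, so it is feasible. Finally,
$$M_T-\sum_tA_tZ_t=Y_{\mathrm{end}}-Y_0,$$
and both vectors on the right have law $N(0,I/R)$. Since $\mathbb E\psi(\sum_tA_tZ_t)=\mathrm{Val}(\pi)$, the new policy has value at least $\mathrm{Val}(\pi)-C/\sqrt R$.

**Step 2: a finite template.** Take an $R$-block policy with value at least $\mathrm{OPT}_T-C/\sqrt R$, padded with empty blocks. As in Step 1, write its block increments as $A_jZ_j$, with $\|A_j\|_{\mathrm{op}}\le1$. Represent its $j$-th decision as a function of $Z_1,\dots,Z_{j-1}$ and an independent seed. Fix a seed for which the plan is almost surely feasible and $\mathbb E\psi(\sum_jA_jZ_j)$ is at least its average.

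Let $\eta=R^{-2}$. Partition $\mathbb R^k$ into finitely many possibly unbounded boxes, called cells, so that $\hat Z=\mathbb E[Z\mid\text{cell}]$ satisfies $\mathbb E|Z-\hat Z|\le\eta$. Replacing $\sum_jA_jZ_j$ by $\sum_jA_j\hat Z_j$ costs at most $CR\eta$.

Consider the tree whose nodes are sequences of fewer than $R$ cells. On each edge, independently draw a standard normal vector conditioned on that edge's cell. Give each node the decision made after seeing the vectors along its path. Along a path of independent random cells, these vectors are independent standard normals. Averaging over trees therefore reproduces $\mathbb E\psi(\sum_jA_j\hat Z_j)$. So some fixed tree attains at least this value and is feasible on every path.

At each node $u$, round the entries of $A_u$ to multiples of $\eta/k$, obtaining $\tilde A_u$. This costs at most $CR\eta$, and $\|\tilde A_u\tilde A_u^\top-A_uA_u^\top\|_{\mathrm{op}}\le3\eta$.

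A *template* assigns to each node such a grid matrix $\tilde A_u$ and a block end time $t_u$. The end times are nondecreasing along paths and equal $T$ at the leaves. The *score* of a template is $\mathbb E\psi(\sum_j\tilde A_{u_j}\hat Z_j)$, where $u_j$ is the node given by the first $j-1$ cells. Call a template *feasible* if allocations can be assigned to its nodes so that every root-to-leaf plan lies in $\mathcal P$ and every node $u$ satisfies
$$\sum_{u'\text{ on the path to }u}\tilde A_{u'}\tilde A_{u'}^\top\ \preceq\ Q_{t_u}(p)+3R\eta I,\tag{7}$$
where the sum includes $u$. We have shown that some feasible template has score at least $\mathrm{OPT}_T-C/\sqrt R$.

The tree has constant size for fixed $k$ and $R$, so there are polynomially many templates. Testing each for feasibility is one SDP. We select a feasible template with the highest score.

**Step 3: running the template.** Start the reservoir at $Y_0\sim N(0,3R\eta I)$. At node $u$, run its block, deposit, withdraw $\tilde A_uZ$, and move to the child given by the cell of $Z$. Condition (7) permits each withdrawal.

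At the end, $M_T+Y_0=\sum_j\tilde A_{u_j}Z_j+Y_{\mathrm{end}}$, and $Y_{\mathrm{end}}$ has mean zero given the record. Hence
$$\mathbb E[M_T+Y_0\mid\text{cells}]=\sum_j\tilde A_{u_j}\hat Z_j.$$
By Jensen's inequality, $\mathbb E\psi(M_T+Y_0)$ is at least the score. Removing $Y_0$ costs at most $C\sqrt{R\eta}=C/\sqrt R$. This $R$-block policy is feasible and has value at least $\mathrm{OPT}_T-C/\sqrt R$. ∎
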